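# Sharp upper bounds for average Bayes accuracy given mutual information and the response distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Benjamini determined the largest $k$-class average Bayes accuracy compatible with a given positive mutual information. We determine the largest accuracy when the response distribution is also prescribed. The formula holds for every $k\ge2$ and every response distribution on a standard Borel space, with the stimulus distribution either free or fixed and atomless. It is strictly below the earlier bound exactly when the response has an atom heavier than an explicit threshold, which is always less than $1/k$. For responses with at most $m$ values, we give the sharp bound in explicit parametric form.

## 1 Introduction

Let a stimulus $X$ and a response $Y$ take values in standard Borel spaces, and write $\nu$ for the law of $Y$. When the mutual information is finite, the joint law has a density $R(x,y)$ with respect to the product of its marginals, and

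$$\mathrm I=\int \mathbf E[R(X,y)\log R(X,y)]\,\nu(dy).$$

We choose $R$ so that $\mathbf ER(X,y)=1$ for every $y$.

Fix $k\ge2$. Draw independent stimuli $X_1,\dots,X_k$, select one uniformly, and observe a response to it. The *average Bayes accuracy* is the best probability of identifying the selected stimulus. The optimal rule maximizes $R(X_i,Y)$, so

$$\mathrm{ABA}_k=\frac1k\int \mathbf E\max_{i\le k}R(X_i,y)\,\nu(dy).\tag{1}$$

For $t\in[0,1]$ and $c>0$, put

$$\phi(t)=t^{k-1},\qquad V_c(t)=e^{c\phi(t)},\qquad M_c=\int_0^1V_c,\qquad Q_c=V_c/M_c.$$

For $\iota>0$, let $c_\iota$ be the positive solution of $\int_0^1Q_c\log Q_c=\iota$. By [Zheng and Benjamini 2016, Theorem 3.1], the largest accuracy among Euclidean joint densities with $\mathrm I\le\iota$ is

$$C_k(\iota)=\int_0^1Q_{c_\iota}\phi=\frac{\iota+\log M_{c_\iota}}{c_\iota}.\tag{2}$$

No bound involving only $\iota$ and $k$, including Fano's, can improve on (2). But the response distribution is often known, and responses such as spike counts or button presses have heavy atoms. We find the optimal bound that uses this distribution. Formula (2) is recovered as a special case and is not assumed in the proofs.

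Several of our tools come from earlier work.

- The rank variables in Lemma 3.4 appear as favorability in [Zheng, Achanta and Benjamini 2018], and as pairwise error probabilities in [Elkayam and Feder 2026].
- Logit channels are the familiar optimizers under an information cost [Matějka and McKay 2015].
- The extremal coupling comes from risk aggregation. See [Wang and Wang 2011] and [Bernard, Jiang and Wang 2014] for equal marginals, [Jakobsons, Han and Wang 2016] for unequal marginals, and [Blanchet et al. 2021] for related variational bounds.

The contribution here is to reduce the accuracy problem to such a coupling problem and to solve it. To our knowledge, the resulting bounds are new.

## 2 Problem formulation

For $\iota>0$, a response law $\nu$, and an integer $m\ge2$, define

$$C_k(\iota;\nu)=\sup\{\mathrm{ABA}_k:\ \mathrm I\le\iota,\ Y\sim\nu\},$$

$$C_{k,m}(\iota)=\sup\{\mathrm{ABA}_k:\ \mathrm I\le\iota,\ Y\text{ takes at most }m\text{ values}\}.$$

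Our aim is to compute both functions. Inverting them gives lower bounds on mutual information from identification accuracy.

Both suprema are unchanged if $X$ must have a given atomless law. Indeed, any stimulus law is a measurable image of that law, and composing the channel with this map preserves $\mathrm I$ and $\mathrm{ABA}_k$. For a fixed stimulus law with atoms, our bounds remain valid but need not be sharp.

### 2.1 Notation

Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. Let $\mathcal R(\nu)$ be the set of probability measures $\rho=e^b\nu$ with $b$ bounded. A *uniform family* is a jointly measurable collection $(U_y)$ of random variables, each uniform on $[0,1]$, with arbitrary dependence.

For a probability measure $\rho$ on the response space and $s\in[0,1]$, set

$$G_{c,\rho}(s)=\sup_\sigma\int\left[\int_{1-\sigma(y)}^1V_c+\int_0^{s-\sigma(y)}V_c\right]\rho(dy).\tag{3}$$

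The supremum is over finitely supported functions $\sigma\ge0$ with $\sum_y\sigma(y)\le s$. It depends on $\rho$ only through the masses of its atoms. Note that $G_{c,\rho}(0)=0$ and $G_{c,\rho}(1)=M_c$. Finally, set

$$\pi_{c,\rho}(a)=\sup_{0\le s\le1}\{G_{c,\rho}(s)-as\},\qquad L_c(\rho)=M_c-1-\int_1^{e^c}\frac{\pi_{c,\rho}(a)}{a^2}\,da.$$

## 3 Theory

The main result is the following formula.

**Theorem 3.1** *For every $k\ge2$, $\iota>0$ and response law $\nu$,*

$$C_k(\iota;\nu)=\inf_{c>0}\frac{\iota+F_c(\nu)}{c},\qquad\text{where}\qquad F_c(\nu)=\inf_{\rho\in\mathcal R(\nu)}\{L_c(\rho)+\mathrm{KL}(\nu\|\rho)\}.$$

The second result says exactly when this improves on (2).

**Theorem 3.2** *For $k\ge2$ and $\iota>0$, let*

$$\theta_k(\iota)=\frac{M_{c_\iota}-1}{e^{c_\iota}-1}.$$

*Then $\theta_k(\iota)<1/k$. For every $\nu$ we have $C_k(\iota;\nu)\le C_k(\iota)$, with equality if and only if every atom of $\nu$ has mass at most $\theta_k(\iota)$.*

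Thus a single response of probability at least $1/k$ makes the improvement strict for every $\iota>0$.

For $m$ responses, the optimization can be carried out explicitly. Define

$$h_c(s)=\frac1mV_c\Big(1-\frac sm\Big)+\frac{m-1}{m}V_c\Big(\frac{(m-1)s}{m}\Big),\qquad d_c(s)=\frac1{1-s}\int_s^1h_c,$$

with $d_c(1)=h_c(1)$. Let $s_c$ be the smallest $s\in[0,1]$ with $h_c(s)\le d_c(s)$. Let $\bar h_c$ equal $h_c$ on $[0,s_c)$ and the constant $d_c(s_c)$ on $[s_c,1]$. Put

$$A(c)=\int_0^1\frac{\partial_ch_c(s)}{\bar h_c(s)}\,ds,\qquad J(c)=cA(c)-\int_0^1\log\bar h_c(s)\,ds.$$

**Theorem 3.3** *Let $k,m\ge2$. For $0<\iota<\log m$, there is a $c>0$ with $J(c)=\iota$, and for any such $c$,*

$$C_{k,m}(\iota)=A(c)<a_{k,m}:=\frac mk\left[1-\Big(1-\frac1m\Big)^k\right].$$

*For $\iota\ge\log m$, we have $C_{k,m}(\iota)=a_{k,m}$. In both cases the supremum is attained with $Y$ uniform on $m$ points. Moreover, $C_{k,m}(\iota)=C_k(\iota)$ if and only if $m\ge1/\theta_k(\iota)$.*

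Two examples show the size of the improvement.

*Binary responses.* For $m=2$, the function $h_c$ is strictly decreasing, so $s_c=1$. Then

$$\int_0^1\log\bar h_c=\frac ck+\int_0^1\log\cosh\Big(\frac c2[\phi(t)-\phi(1-t)]\Big)dt,$$

and $A(c)$ is the derivative of this expression. Expand at $c=0$ with $k$ fixed. As $\delta\downarrow0$, the information needed for accuracy $1/k+\delta$ is asymptotic to

$$\frac{\delta^2}{\frac1{2k-1}-\frac{((k-1)!)^2}{(2k-1)!}},\qquad\text{whereas (2) gives}\qquad\frac{\delta^2}{2\left(\frac1{2k-1}-\frac1{k^2}\right)}.$$

The ratio is about $1.62$ for $k=10$, and tends to $2$ as $k\to\infty$.

*An unbounded gain.* For an $m$-valued response with accuracy $a_{k,m}$, Theorem 3.3 certifies the full information $\log m$. For $k\ge2m$, the bound (2) certifies at most $(2m/k)\log k$, which tends to zero as $k\to\infty$. To see this, take a stimulus uniform on $k$ points, reveal it with probability $2m/k$, and erase it otherwise. This channel has information $(2m/k)\log k$ and accuracy at least $2(1-e^{-1})m/k>a_{k,m}$.

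The proofs first reduce the problem to maximizing $\mathbf E\log\int V_c(U_y)\rho(dy)$ over uniform families, and then solve that problem.

### 3.1 Reduction

Given a uniform family $U=(U_1,\dots,U_m)$ and a positive probability vector $r$, the *logit channel* has stimulus $X=U$ and

$$\Pr[Y=y\mid X]=W_y=\frac{r_yV_c(U_y)}{S},\qquad S=\sum_yr_yV_c(U_y).$$

**Lemma 3.4** *(Ranks).*

*(a) If $Y\sim\nu$ and $\mathrm I<\infty$, there is a uniform family such that, for all $c>0$ and $\rho\in\mathcal R(\nu)$,*

$$c\,\mathrm{ABA}_k-\mathrm I\le\mathbf E\log\int V_c(U_y)\rho(dy)+\mathrm{KL}(\nu\|\rho).$$

*(b) For a logit channel with response law $p$, let $B=\sum_y\mathbf E[W_y\phi(U_y)]$. Then*

$$\mathrm{ABA}_k\ge B,\qquad cB-\mathrm I=\mathbf E\log S+\mathrm{KL}(p\|r).$$

**Proof.** Let $\Phi_y$ and $q_y$ be the distribution and quantile functions of $R(X,y)$. The maximum of $k$ independent uniforms has density $k\phi$, so (1) becomes

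$$\mathrm{ABA}_k=\int\int_0^1q_y(t)\phi(t)\,dt\,\nu(dy).\tag{4}$$

(a) Take a uniform variable $\xi$ independent of $X$, and set

$$U_y=(1-\xi)\Phi_y(R(X,y)-)+\xi\,\Phi_y(R(X,y)).$$

This is the distributional transform [Rüschendorf 2009]. It is a uniform family, and $R(X,y)=q_y(U_y)$ almost surely. Hence $\mathrm{ABA}_k=\int\mathbf E[R(X,y)\phi(U_y)]\nu(dy)$.

Write $\rho=e^b\nu$. Almost surely, $R(X,\cdot)$ is a probability density with respect to $\nu$. Jensen's inequality therefore gives

$$\int R(X,y)\big[c\phi(U_y)+b(y)-\log R(X,y)\big]\nu(dy)\le\log\int V_c(U_y)\rho(dy).$$

Take expectations, using $\mathbf ER(X,y)=1$ and $\int b\,d\nu=-\mathrm{KL}(\nu\|\rho)$.

(b) Here $R(X,y)=W_y/p_y$. The rearrangement inequality gives $\mathbf E[R(X,y)\phi(U_y)]\le\int_0^1q_y\phi$, so $B\le\mathrm{ABA}_k$ by (4). For the identity, substitute $\log W_y=\log r_y+c\phi(U_y)-\log S$ into $\mathrm I=\sum_y\mathbf E[W_y\log(W_y/p_y)]$. □

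The next lemma shows that part (a) loses nothing for finite responses.

**Lemma 3.5** *(Minimax). Let $p$ be a positive probability vector on $m$ points, and let $c>0$. There are a probability vector $r$ with $0<r_y\le e^{2c}p_y$, and a joint law with $Y\sim p$, such that*

$$c\,\mathrm{ABA}_k-\mathrm I\ge\max_U\mathbf E\log\sum_yr_yV_c(U_y)+\mathrm{KL}(p\|r),$$

*where the maximum is over uniform families.*

**Proof.** Let $\Gamma$ be the law of a uniform family, let $b\in\mathbb R^m$, and let $r_y(b)=p_ye^{b_y}/\sum_zp_ze^{b_z}$. Define

$$f(\Gamma,b)=\mathbf E\log\sum_yp_ye^{b_y}V_c(U_y)-\sum_yp_yb_y=\mathbf E\log\sum_yr_y(b)V_c(U_y)+\mathrm{KL}(p\|r(b)).$$

The laws $\Gamma$ form a weakly compact convex set. The function $f$ is continuous, affine in $\Gamma$, and convex in $b$. With $K=[-c,c]^m$, the minimax theorem [Sion 1958] gives

$$\min_{b\in K}\max_\Gamma f=\max_\Gamma\min_{b\in K}f.\tag{5}$$

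Take $r=r(b)$ for a minimizer on the left. Then $r_y\le e^{2c}p_y$, and the value of (5) is the right side of the asserted inequality.

Now fix a maximizer $\Gamma$ on the right of (5). The function $f(\Gamma,\cdot)$ depends only on $r(b)$ and is at least $\mathrm{KL}(p\|r(b))$. It therefore has a minimizer $b^*$ on $\mathbb R^m$, which we normalize by $\sum_yp_ye^{b_y^*}=1$.

Stationarity at $b^*$ says that the logit channel built from $\Gamma$ and $r(b^*)$ has $\mathbf EW_y=p_y$. Since $V_c(U_y)/S\in[e^{-c},e^c]$, this also shows $b^*\in K$. Thus $f(\Gamma,b^*)$ is the value of (5). By Lemma 3.4(b), this channel satisfies $c\,\mathrm{ABA}_k-\mathrm I\ge f(\Gamma,b^*)$. □

To pass to a general $\nu$, call a finite measurable partition $\mathcal Y_1,\dots,\mathcal Y_m$ *$\epsilon$-fine* if each cell is a single point or has mass at most $\epsilon$. Null cells are discarded. Such partitions exist: separate finitely many atoms until the remaining atoms have total mass at most $\epsilon$, and subdivide the atomless part.

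A channel with response law $p_j=\nu(\mathcal Y_j)$ *lifts* to one with response law $\nu$. On response $j$, output an independent draw from $\nu(\cdot\mid\mathcal Y_j)$. Lifting preserves both $\mathrm I$ and $\mathrm{ABA}_k$.

**Lemma 3.6** *(Multiplier). Let $F_c^*(\nu)=\sup\{c\,\mathrm{ABA}_k-\mathrm I:\ Y\sim\nu,\ \mathrm I<\infty\}$. For $\iota>0$,*

$$C_k(\iota;\nu)=\inf_{c>0}\frac{\iota+F_c^*(\nu)}c.$$

**Proof.** The inequality $\le$ is immediate. For the converse, mix two joint laws with response law $\nu$, including the label of the chosen component in the stimulus. Mutual information is affine under this operation. Accuracy is concave, because

$$\mathbf E\max_iR(X_i,y)=\int_0^\infty[1-\Phi_y(u)^k]\,du.$$

Hence $C_k(\cdot\,;\nu)$ is concave and nondecreasing, and has a supergradient $\gamma\ge0$ at $\iota$. Every joint law with $Y\sim\nu$ and finite information then satisfies

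$$\mathrm{ABA}_k\le C_k(\iota;\nu)+\gamma(\mathrm I-\iota).$$

If $\gamma>0$, take $c=1/\gamma$. If $\gamma=0$, then $F_c^*(\nu)\le c\,C_k(\iota;\nu)$ for every $c$, and we let $c\to\infty$. □

### 3.2 Optimization

We use three lemmas. The first is a published result.

**Lemma 3.7** [Wang and Wang 2016, Theorem 3.2]. *Consider finitely many distributions with nonincreasing densities on bounded supports $[l_y,u_y]$, and with means $\mu_y$. They admit a coupling with constant sum if and only if*

$$\sum_yl_y+\max_y(u_y-l_y)\le\sum_y\mu_y.$$

The published criterion also requires $\sum_y\mu_y\le\sum_yu_y-\max_y(u_y-l_y)$. This follows from the displayed inequality, since $\mu_y-l_y\le u_y-\mu_y$.

**Lemma 3.8** *For every probability measure $\rho$ and every uniform family, the variable $S=\int V_c(U_y)\rho(dy)$ satisfies*

$$\mathbf E(S-a)_+\ge\pi_{c,\rho}(a)\quad\text{for all }a,\qquad\mathbf E\log S\le L_c(\rho).$$

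**Lemma 3.9** *If $\rho=r$ is a positive probability vector on finitely many points, some uniform family attains equality in all the inequalities of Lemma 3.8.*

The coupling in Lemma 3.9 is that of [Jakobsons, Han and Wang 2016], who describe it through a system of functional equations. We prove the version we need by constructing it from the maximizer in (3).

**Proof of Lemma 3.8.** Fix $s$ and an admissible $\sigma$. The union of the events $\{U_y>1-\sigma(y)\}$ has probability at most $s$. The probability space carries a uniform variable and so is atomless. We may therefore enlarge the union to an event $\Omega_0$ of probability exactly $s$.

For each $y$, the event $\Omega_0$ consists of $\{U_y>1-\sigma(y)\}$ and a disjoint event of probability $s-\sigma(y)$. Since $V_c$ increases,

$$\mathbf E[V_c(U_y);\Omega_0]\ge\int_{1-\sigma(y)}^1V_c+\int_0^{s-\sigma(y)}V_c.$$

Integrate against $\rho$, use $\mathbf E(S-a)_+\ge\mathbf E[S;\Omega_0]-as$, and optimize over $\sigma$ and $s$. This gives the first inequality. The second follows from $\mathbf ES=M_c$ and the identity

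$$\log x=x-1-\int_1^{e^c}\frac{(x-a)_+}{a^2}\,da,\qquad1\le x\le e^c.\tag{6}$$

□

**Proof of Lemma 3.9.** Write $v_y=r_yV_c$ and $G=G_{c,r}$. Each $v_y'$ is continuous, nonnegative and strictly increasing.

*Step 1: the maximizer in (3).* For $s<1$, the derivative of the objective with respect to $\sigma_y$ is

$$\ell_y(s,\sigma_y)=v_y(1-\sigma_y)-v_y(s-\sigma_y).$$

This is positive, strictly decreasing in $\sigma_y$, and nonincreasing in $s$. Hence there is a unique maximizer $\sigma(s)$, and $\sum_y\sigma_y(s)=s$. Put $\lambda(s)=\max_y\ell_y(s,\sigma_y(s))$. By optimality, every $y$ with $\sigma_y(s)>0$ attains this maximum.

We claim that $\sigma$, and hence $\lambda$, is Lipschitz on $[0,1-\delta]$ for each $\delta>0$. For $0\le\sigma\le s\le1-\delta$, there are positive constants $\eta,N$ with $\partial_\sigma\ell_y\le-\eta$ and $|\partial_s\ell_y|\le N$. Suppose $s<t\le1-\delta$ and $\sigma_y(t)<\sigma_y(s)$. Some $z$ has $\sigma_z(t)>\sigma_z(s)$, so

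$$\ell_y(t,\sigma_y(t))\le\lambda(t)=\ell_z(t,\sigma_z(t))\le\ell_z(s,\sigma_z(s))\le\lambda(s)=\ell_y(s,\sigma_y(s)).$$

The left side is at least $\ell_y(s,\sigma_y(s))+\eta[\sigma_y(s)-\sigma_y(t)]-N(t-s)$. Thus each coordinate decreases at rate at most $N/\eta$. Since the coordinates sum to $s$, their rates of increase are bounded too. This proves the claim.

Almost everywhere, $\sigma_y'=0$ where $\sigma_y=0$. Differentiating the objective at its maximizer therefore gives

$$G(s)=\int_0^sH,\qquad H(s)=\lambda(s)+\sum_yv_y(s-\sigma_y(s)).$$

Let $\Delta_y(s)=[s-\sigma_y(s),\,1-\sigma_y(s)]$, an interval of length $1-s$, and set

$$D(s)=\frac{M_c-G(s)}{1-s}=\sum_y\frac1{1-s}\int_{\Delta_y(s)}v_y.$$

Let $s_*$ be the first $s\in[0,1)$ with $H(s)\le D(s)$, or $s_*=1$ if there is none.

*Step 2: almost everywhere on $(0,s_*)$, we have $H'<0$ and $0\le\sigma_y'\le1$.* Fix a point $s$ in this interval where $\lambda$ and $\sigma$ are differentiable. Put

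$$\tau=1-s,\qquad\alpha_y=v_y'(s-\sigma_y),\qquad\beta_y=v_y'(1-\sigma_y),\qquad\kappa=-\lambda',\qquad\mathcal A=\{y:\sigma_y>0\}.$$

For $y\notin\mathcal A$ we have $\sigma_y'=0$. For $y\in\mathcal A$, differentiating $\ell_y=\lambda$ gives

$$\sigma_y'=\frac{\kappa-\alpha_y}{\beta_y-\alpha_y}.$$

Consider the convex quadratic

$$\Psi(x)=\sum_y\alpha_y+\sum_{y\in\mathcal A}\frac{(x-\alpha_y)^2}{\beta_y-\alpha_y}-2x.$$

Since $\sum_y\sigma_y'=1$, we have $\Psi'(\kappa)=0$ and

$$H'=\sum_y\alpha_y(1-\sigma_y')-\kappa=\Psi(\kappa)=\min\Psi.$$

For $y\in\mathcal A$, the function $v_y$ rises by $\lambda$ across $\Delta_y$ and lies above its tangents at both endpoints. Integrating the larger of the two tangents yields

$$\frac1\tau\int_{\Delta_y}v_y-v_y(s-\sigma_y)\ge\frac\tau2\left[\alpha_y+\frac{(\lambda/\tau-\alpha_y)^2}{\beta_y-\alpha_y}\right].$$

For $y\notin\mathcal A$, the left tangent alone gives the lower bound $\tau\alpha_y/2$. Summing over $y$ and subtracting $\lambda$, we obtain

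$$D-H\ge\frac\tau2\Psi(\lambda/\tau)\ge\frac\tau2H'.$$

Since $H>D$ before $s_*$, it follows that $H'<0$.

Suppose that $\sigma_z'<0$ for some $z$, so that $\alpha_z>\kappa$. The positive derivatives $\sigma_y'$ then sum to more than one. Among their indices, choose $w$ with the largest $\alpha_w$, and note that $\alpha_w<\kappa$. All the terms $\alpha_y$ and $(\kappa-\alpha_y)\sigma_y'$ are nonnegative, so

$$H'=\sum_y\alpha_y+\sum_{y\in\mathcal A}(\kappa-\alpha_y)\sigma_y'-2\kappa\ge\alpha_z+\alpha_w+(\kappa-\alpha_w)-2\kappa>0.$$

This is a contradiction. Hence all the $\sigma_y'$ are nonnegative, and since they sum to one, each is at most one.

*Step 3: the coupling.* Draw $T$ uniformly from $[0,1]$. If $T=s<s_*$, choose an index $z$ with probability $\sigma_z'(s)$, and set

$$U_z=1-\sigma_z(s),\qquad U_y=s-\sigma_y(s)\quad(y\ne z).$$

The chosen index lies in $\mathcal A$, so $S=H(s)$. By Step 2, both $\sigma_y(s)$ and $s-\sigma_y(s)$ are nondecreasing on $[0,s_*)$. A change of variables shows that the event $\{T<s_*\}$ contributes, to the law of $U_y$, Lebesgue measure on

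$$[0,\,s_*-\sigma_y(s_*)]\cup[1-\sigma_y(s_*),\,1].$$

If $s_*=1$, interpret $\sigma_y(1)$ as a left limit. The two intervals then cover $[0,1]$, and the construction is complete.

If $s_*<1$, consider the image under $v_y$ of the uniform law on $\Delta_y(s_*)$. It has a nonincreasing density because $v_y$ is convex. For these laws, the condition of Lemma 3.7 is exactly $H(s_*)\le D(s_*)$. On $\{T\ge s_*\}$, we can therefore take each $U_y$ uniform on $\Delta_y(s_*)$, coupled so that $S=D(s_*)$. Each $U_y$ is now uniform on $[0,1]$.

We have $S=\bar H(T)$, where $\bar H=H$ before $s_*$ and $\bar H=D(s_*)$ afterwards. The function $\bar H$ is nonincreasing, since $H(s_*)=D(s_*)$ whenever $0<s_*<1$. Consequently,

$$\mathbf E(S-a)_+=\max_{0\le s\le1}\left\{\int_0^s\bar H-as\right\}.$$

The expression in braces is affine on $[s_*,1]$, so its maximum is attained in $[0,s_*]\cup\{1\}$. On that set it equals $G(s)-as$. Thus $\mathbf E(S-a)_+\le\pi_{c,r}(a)$. Lemma 3.8 gives equality, and (6) then gives $\mathbf E\log S=L_c(r)$. □

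**Proof of Theorem 3.1.** By Lemma 3.6, it suffices to show $F_c^*(\nu)=F_c(\nu)$. Lemmas 3.4(a) and 3.8 give $F_c^*(\nu)\le F_c(\nu)$.

For the converse, take an $\epsilon$-fine partition with masses $p_j$. Lemmas 3.5 and 3.9, followed by lifting, give a vector $r$ with $0<r_j\le e^{2c}p_j$ and

$$F_c^*(\nu)\ge L_c(r)+\mathrm{KL}(p\|r).$$

Set $\rho=\sum_jr_j\,\nu(\cdot\mid\mathcal Y_j)$. Then $\rho\in\mathcal R(\nu)$ and $\mathrm{KL}(\nu\|\rho)=\mathrm{KL}(p\|r)$.

Given a vector $\sigma$ admissible for $G_{c,r}(s)$, keep its values on the singleton cells and replace the others by zero. The result is admissible for $G_{c,\rho}(s)$. Each altered cell lowers the objective by at most $r_je^c\sigma_j\le e^{3c}\epsilon\,\sigma_j$. Hence $G_{c,\rho}\ge G_{c,r}-e^{3c}\epsilon$, which gives $L_c(\rho)\le L_c(r)+e^{3c}\epsilon$. It follows that $F_c^*(\nu)\ge F_c(\nu)-e^{3c}\epsilon$. Let $\epsilon\to0$. □

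**Proof of Theorem 3.2.** Write $c=c_\iota$ and $\theta=\theta_k(\iota)$. Strict convexity gives $e^{cu}-1<u(e^c-1)$ for $0<u<1$. Substituting $u=\phi(t)$ and integrating gives $\theta<1/k$.

The choices $s=0$ and $s=1$ show that $\pi_{c,\nu}(a)\ge(M_c-a)_+$. By (6), $F_c(\nu)\le L_c(\nu)\le\log M_c$. Theorem 3.1 and the identity in (2) now give $C_k(\iota;\nu)\le C_k(\iota)$.

Suppose an atom has mass $p_1>\theta$. Placing all of $\sigma$ on it gives

$$G_{c,\nu}(s)\ge p_1\int_{1-s}^1V_c+(1-p_1)\int_0^sV_c.$$

The right side vanishes at zero and has slope $1+p_1(e^c-1)>M_c$ there. Thus $\pi_{c,\nu}(M_c)>0$. Since $\pi_{c,\nu}$ is continuous and $1<M_c<e^c$, we get $L_c(\nu)<\log M_c$. Therefore $C_k(\iota;\nu)<C_k(\iota)$.

Suppose instead that all atoms have mass at most $\theta$. A $\theta$-fine partition then has all masses $p_j\le\theta$, so

$$1+\max_jp_j(e^c-1)\le M_c.$$

By Lemma 3.7, there is a uniform family with $\sum_jp_jV_c(U_j)=M_c$. Its logit channel with $r=p$ has $W_j=p_jQ_c(U_j)$. This channel has response law $p$, information $\int_0^1Q_c\log Q_c=\iota$, and accuracy at least $\int_0^1Q_c\phi=C_k(\iota)$. Lifting it proves equality. □

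**Proof of Theorem 3.3.** *Upper bound.* Let $\nu$ have at most $m$ support points. Taking $\sigma=s/m$ at each of them gives $G_{c,\nu}(s)\ge\int_0^sh_c$. For the uniform law $u$ on $m$ points, uniqueness and symmetry show that this choice is the maximizer. In the proof of Lemma 3.9 for $u$, we therefore have $H=h_c$, $D=d_c$ and $s_*=s_c$. Hence

$$F_c(\nu)\le L_c(\nu)\le L_c(u)=\int_0^1\log\bar h_c.$$

By Theorem 3.1, $\mathrm I\le J(c)$ implies $\mathrm{ABA}_k\le A(c)$.

*Attainment.* Take the coupling of Lemma 3.9 for $u$, and permute its coordinates uniformly at random. Its logit channel with $r=u$ has a uniform response, and $S=\bar h_c(T)$. On $\{T=s<s_c\}$,

$$\frac1m\sum_yV_c(U_y)\phi(U_y)=\partial_ch_c(s).$$

On $\{T\ge s_c\}$, the variable $S$ is constant, and

$$\mathbf E\left[\frac1m\sum_yV_c(U_y)\phi(U_y);\ T\ge s_c\right]=\int_{(m-1)s_c/m}^{1-s_c/m}V_c\phi=\int_{s_c}^1\partial_ch_c.$$

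Thus $B=A(c)$ in Lemma 3.4(b). That lemma gives $\mathrm I=J(c)$ and $\mathrm{ABA}_k\ge A(c)$, matching the upper bound.

*The range of $J$.* Let $g_c(s)=(1-s)[h_c(s)-d_c(s)]$. Then $g_c(1)=0$ and $g_c'(s)=(1-s)h_c'(s)$, where $h_c'$ is strictly increasing. So $g_c$ first decreases strictly and then increases strictly, with either phase possibly absent. It follows that $g_c>0$ on $[0,s_c)$ and $g_c<0$ on $(s_c,1)$. Joint continuity of $g_c(s)$ now shows that $s_c$ is continuous in $c$. By bounded convergence, so is $J(c)$.

Since $0\le J(c)\le cA(c)\le c$, we have $J(c)\to0$ as $c\to0$.

Now let $c\to\infty$, and fix $s\in(0,1)$. The quantity $d_c(s)$ is the average of $V_c$ over $[(m-1)s/m,\,1-s/m]$, so it is $o(V_c(1-s/m))$. On the other hand, $h_c(s)\ge V_c(1-s/m)/m$. Thus $s_c>s$ for large $c$, and so $s_c\to1$. Given $T=s<s_c$, the largest response probability is $V_c(1-s/m)/(mh_c(s))$, which tends to one. The conditional entropy of $Y$ given $X$ therefore tends to zero, and $J(c)\to\log m$. By continuity, $J$ takes every value in $(0,\log m)$.

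*Saturation.* For any channel with at most $m$ responses, write $W_y(x)=\Pr[Y=y\mid X=x]$ and $p_y=\mathbf EW_y(X)$. We have

$$\max_iW_y(X_i)\le1-\prod_i[1-W_y(X_i)].$$

Taking expectations and using concavity gives

$$\mathrm{ABA}_k\le\frac1k\sum_y[1-(1-p_y)^k]\le a_{k,m}.$$

Equality holds exactly when every $W_y(X)\in\{0,1\}$ almost surely and $p$ is uniform on $m$ points. Such a channel has $\mathrm I=\log m$. This proves the formula for $\iota\ge\log m$, and also the strict inequality $A(c)<a_{k,m}$ when $J(c)<\log m$.

We have shown that $C_{k,m}(\iota)=C_k(\iota;u)$ for all $\iota>0$. The last assertion of the theorem follows from Theorem 3.2. □
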